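# BIASED POSITIVE-UNLABELED DATA CAN BEAT FULL SUPERVISION: NEAR-MINIMAX RATES FOR SMOOTH POSTERIORS AWAY FROM CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In biased Positive-Unlabeled (PU) learning only some positive instances are labeled, with a probability that depends on their features. Under the Function of Posterior assumption, a label appears with probability $w(y(\mathbf x))$, where $y$ is the class posterior. We determine how accurately $y$ can be estimated from $n$ PU observations and $m$ fully labeled ones, separately for every nondecreasing link $w$, continuous or not. The posterior is $\beta$-Hölder on $[0,1]^d$, with $\beta>1$ and $d\ge2$, and the feature density is bounded above and below. Absolute error is measured where the gradient of $y$ is bounded away from zero. All rates hold up to logarithmic factors. We give an explicit functional of $w$ that equals the minimax risk when $w$ is known. If $\beta\le d$, one estimator that does not know $w$ attains this risk for every link, plus a calibration term $m^{-\beta/(2\beta+1)}$. This term is unavoidable, and for $\beta>d$ no such estimator exists. For some fixed increasing propensity scores the functional is $n^{-\beta/(\beta+d+1)}$, polynomially smaller than the fully supervised rate $n^{-\beta/(2\beta+d)}$. For $m\le n$, no nondecreasing link does better. The estimators are not computationally efficient.

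## 1 INTRODUCTION

### 1.1 MOTIVATION

A PU dataset contains confirmed positive cases and unlabeled cases from both classes (Elkan and Noto, 2008; Bekker and Davis, 2020). The probability that a positive case is confirmed, called the propensity score, usually depends on the features. For example, a patient at high risk is more likely to be examined. The Function of Posterior (FOP) assumption expresses this by making the propensity score a function of the class posterior (Teisseyre et al., 2025). It includes the Probabilistic Gap and Invariance of Order assumptions (He et al., 2018; Kato et al., 2019).

Anonymous (2026) observed that under FOP with an invertible link, the posterior is a transformation $h$ of the probability of being labeled. Their method, PUCal, estimates this probability from PU data and learns $h$ from a small fully labeled calibration set. Its error bound requires a bounded derivative of $h$ and well-specified models in both stages. It is not accompanied by a lower bound.

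This leaves open how much a biased PU sample is worth. Labeling mechanisms can be irregular, because a triage rule changes the chance of examination abruptly between risk tiers. The probability of being labeled is then discontinuous even if the posterior is smooth. Treating $h$ as an arbitrary monotone function leads to the cube-root rate in the number of true labels, as in regression with ordinal information (Xu et al., 2020). One would therefore expect irregular bias to harm both stages.

There is also evidence that a labeling mechanism carries information of its own. In parametric semi-supervised models, posterior-dependent missingness can improve the constants in the risk (Ahfock and McLachlan, 2020; Wang et al., 2026). In transfer learning, source labels with a stronger signal at the decision boundary can be worth more than target labels for classification (Cai and Wei, 2021). Neither line of work gives the rate for estimating the posterior under a general unknown mechanism.

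### 1.2 CONTRIBUTION

We find this rate for every nondecreasing link. Throughout, the posterior is $\beta$-Hölder with $\beta>1$, the features have a density bounded above and below on $[0,1]^d$ with $d\ge2$, and the error is measured away from critical points. Up to logarithmic factors, we prove the following.

- The minimax risk for a known link $w$ is an explicit functional $\rho_{n,m}(w)$ (Theorem 1).
- For $\beta\le d$, one estimator attains $\rho_{n,m}(w)+m^{-\beta/(2\beta+1)}$ for all links simultaneously (Theorem 2). Calibration therefore inherits the smoothness of the posterior, however rough the link is.
- Neither the calibration term nor the condition $\beta\le d$ can be removed (Theorem 3).
- For $\beta\le d$ and a sufficiently large calibration set with $m\le n$, an unknown fixed mechanism can give the rate $n^{-\beta/(\beta+d+1)}$. This beats full supervision, and no nondecreasing link gives a better exponent (Corollary 1).

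The gain comes from jumps. A jump of the link marks a level set of the posterior, and a single smooth edge is known to be estimable at a fast rate (Korostelev and Tsybakov, 1993). We show how many weak edges, at unknown levels, combine to determine the posterior. Earlier work on composite functions (Horowitz and Mammen, 2007; Juditsky et al., 2009) imposes smoothness on the outer function.

Several ingredients of our estimator are classical. We eliminate the link by pairwise comparisons, as in Han (1987), and compare matched pairs (McNemar, 1947) by betting (Shafer, 2021). We keep the functions that survive tests at all scales, in the spirit of Dümbgen and Spokoiny (2001). The final selection is the minimum distance method of Yatracos (1985).

## 2 BACKGROUND

### 2.1 BIASED PU LEARNING

Let $X\in[0,1]^d$, $d\ge2$, have a law $P_X$ whose density lies between $1/A$ and $A$. Let $Y\in\{0,1\}$ be the class and $S\le Y$ the label indicator. We write
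$$y(\mathbf x)=\Pr(Y=1\mid \mathbf x),\qquad e(\mathbf x)=\Pr(S=1\mid Y=1,\mathbf x),\qquad s(\mathbf x)=y(\mathbf x)e(\mathbf x).$$
The set $\mathcal D_{PU}$ contains $n$ independent copies of $(X,S)$. An independent set $\mathcal D_{cal}$ contains $m$ independent copies of $(X,Y)$. We put $N=n+m\ge2$.

Fix $\beta>1$, $L\ge2$ and $\lambda\in(0,1/4]$. The Hölder ball $\Sigma$ consists of functions whose partial derivatives of order less than $\beta$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We assume $y\in\Sigma$ and use the risk
$$\mathcal R(\widehat y)=\mathbb E\int_{\{\|\nabla y\|_2\ge\lambda\}}|\widehat y-y|\,dP_X .$$
We call $y$ *regular* if $\|\nabla y\|_2\ge\lambda$ everywhere. Then $\mathcal R$ is the usual expected absolute error. Every nonconstant logistic posterior is regular for small enough $\lambda$. All lower bounds in our theorems use regular posteriors and uniform features.

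Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $(d,\beta,L,\lambda,A)$, and not on the labeling mechanism.

### 2.2 ASSUMPTIONS ON LABELING MECHANISM

**Assumption (Monotone FOP).** *We have $e(\mathbf x)=g(y(\mathbf x))$ for some $g:[0,1]\to[0,1]$ such that the link $w(t)=t\,g(t)$ is nondecreasing.*

Thus $s=w\circ y$. We call a link *admissible* if it is nondecreasing and $0\le w(t)\le t$. It may have jumps, flat parts or a singular component, and it may depend on $n$. True labels correspond to the identity link $\mathrm{id}$.

## 3 LEARNING VIA COMPARISON AND CALIBRATION

### 3.1 THE INFORMATION IN A LABELING MECHANISM

Let $\theta_w(t)=\arcsin\sqrt{w(\min(t,1))}$. A *scale* is a number $b\in\{1,1/2,1/4,\dots\}$. A *window* at scale $b$ is an interval $W=[jb,(j+1)b]\subset[0,1]$ of posterior values, with $j$ an integer. Define
$$H_w(W)=\int_W\big(\theta_w(u+b^\beta/2)-\theta_w(u)\big)^2du,\qquad I(W)=b^{d-1}\big(nH_w(W)+mH_{\mathrm{id}}(W)\big),$$
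$$\rho_{n,m}(w)=\sup_b\sum_{|W|=b}\frac{b^{\beta+1}}{1+I(W)}.\tag{1}$$
The number $I(W)$ measures the information about a bump of width $b$ and height $b^\beta/2$, placed where the posterior crosses $W$. We often write $\rho$ for $\rho_{n,m}(w)$.

**Theorem 1.** *Let $\beta>1$ and let the admissible link $w$ be known. Then*
$$c\,\rho_{n,m}(w)\le\inf_{\widehat y}\sup_{y,P_X}\mathcal R(\widehat y)\le C\rho_{n,m}(w)\log^2N,$$
*where the supremum is over the posteriors and feature laws of Section 2.1.*

The proof is in the Appendix. Monotonicity limits how small $\rho$ can be.

**Lemma 1.** *Every admissible link satisfies $\rho_{n,m}(w)\ge cN^{-\beta/(\beta+d+1)}$.*

*Proof.* Let $V_w(W)$ be the increase of $\theta_w$ from the left end of $W$ to the point $b^\beta/2$ beyond its right end. The increment in the definition of $H_w(W)$ is at most $V_w(W)$, and its integral over $W$ is at most $V_w(W)b^\beta/2$. Hence
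$$H_w(W)\le b^\beta V_w(W)^2/2.\tag{2}$$
At each scale, $\sum_W(V_w+V_{\mathrm{id}})(W)\le2\pi$. So at least half of the windows have $V_w+V_{\mathrm{id}}\le4\pi b$, and these satisfy $I(W)\le CNb^{\beta+d+1}$. Take $b\asymp N^{-1/(\beta+d+1)}$ in (1). □

### 3.2 CALIBRATING A SMOOTH SCORE

We now suppose that $w$ is unknown, $\beta\le d$ and $m\ge2$. The procedure finds a smooth score whose ordering agrees with the data and then calibrates it. It estimates neither $s$ nor $e$. The constants $b_0,\sigma,\sigma_1,c_1,C_0,C_1,C_2$ below are fixed in the Appendix.

We use the scales $b\in[1/N,b_0]$ and put $\eta=C_0b^\beta$ and $M=\lceil b/\eta\rceil$, with $C_0\ge1$. A *stack* at scale $b$ consists of a box $B\subset[0,1]^d$ with corners in $b\mathbb Z^d$ and a polynomial $P$ of degree less than $\beta$. The coefficients of $P$ are multiples of $c_1$ and are bounded by $C_1N^\beta$. The *cells* of the stack are
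$$\{\mathbf x\in B:\lfloor P(\mathbf x)\rfloor=i\},\qquad 0\le i<M.$$
There are at most $N^C$ stacks and cells in total.

**Step 1.** A *comparison* at scale $b$ consists of at most $b^{1-d}$ ordered pairs of stacks with non-overlapping boxes, together with stakes $a_0,\dots,a_{M-1}\in[0,1/4]\cap N^{-1}\mathbb Z$. For every pair and every $i$, match the observations in the $i$th cell of the first stack to those in the $i$th cell of the second. Do so in order of their indices, until one cell is exhausted. The *capital* of the comparison is
$$G=\prod\big(1+a_i(S-S')\big),$$
where the product is over matched observations, and $S,S'$ are the labels from the first and second cell. We compute $G$ on $\mathcal D_{PU}$ and, separately, on the first $\lfloor m/2\rfloor$ observations of $\mathcal D_{cal}$, with $Y$ in place of $S$.

Since $\beta\le d$, we have $M\le b^{1-d}$. The number of comparisons at scale $b$ is therefore at most $e^{\Lambda}$, where $\Lambda=C_2b^{1-d}\log N$. A comparison *refutes* a function $f$ if both of the following hold:

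- $f(\mathbf x)\le f(\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ lie in corresponding first and second cells;
- $G\ge e^{2\Lambda}$ on at least one of the two samples.

**Step 2.** Divide $[0,1]^d$ into cubes $U$ of side $\sigma$, called *patches*. Let $U^+$ be the set of points of $[0,1]^d$ within sup-distance $\sigma_1$ of $U$, and let $\lambda_0=\lambda/(2\sqrt d)$. For each patch and each of the $2d$ signed coordinate directions $\nu$, choose a function $\widehat f_{U,\nu}\in\Sigma$ with $\partial_\nu\widehat f_{U,\nu}\ge\lambda_0$ on $U^+$. Choose an unrefuted one if it exists.

**Step 3.** Put $m_*=\lceil(m/\log m)^{1/(2\beta+1)}\rceil$. Let $\mathcal H_U$ consist of the functions $\mathbf 1_U\cdot\psi(\widehat f_{U,\nu})$, clipped to $[0,1]$. Here $\nu$ is any direction and $\psi$ is piecewise polynomial of degree less than $\beta$, with at most $Cm_*$ pieces. Its knots and coefficients lie in $m^{-1}\mathbb Z\cap[-C,C]$. On $U$, let $\widehat y$ minimize
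$$\max_{h_1,h_2\in\mathcal H_U}\Big|\sum_i\big(Y_i-h(X_i)\big)\,\mathrm{sign}(h_1-h_2)(X_i)\Big|$$
over $h\in\mathcal H_U$. The sum runs over the remaining observations of $\mathcal D_{cal}$.

### 3.3 ESTIMATION ERROR BOUNDS

**Theorem 2.** *Let $1<\beta\le d$ and $m\ge2$. For every admissible link $w$, and every posterior and feature law of Section 2.1, the estimator of Steps 1–3 satisfies*
$$\mathcal R(\widehat y)\le C\rho_{n,m}(w)\log^2N+C\Big(\frac{\log m}{m}\Big)^{\beta/(2\beta+1)}.\tag{3}$$

If $\mathcal D_{cal}$ is withheld from Step 1, so that it is used only post hoc, the same proof gives (3) with $\rho_{n,0}(w)$. The proof is in the Appendix. We prove here the lemma that makes the capital grow when a score orders two cells incorrectly.

**Lemma 2.** *For $0\le q\le p\le1$ there is a stake $a=a(p,q)\in[0,1/4]$ with the following property. If $S,S'$ are independent Bernoulli variables with $\mathbb ES\ge p$ and $\mathbb ES'\le q$, then*
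$$\mathbb E\big(1+a(S-S')\big)^{-1}\le\exp\big\{-(\arcsin\sqrt p-\arcsin\sqrt q)^2/20\big\}.$$

*Proof.* By monotonicity we may assume that the means equal $p$ and $q$. If $p=q$, take $a=0$. Otherwise put $\alpha=p(1-q)$, $\alpha'=q(1-p)$ and $a=(\alpha-\alpha')/(4(\alpha+\alpha'))$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, the expectation is at most
$$1-\frac{(\alpha-\alpha')^2}{8(\alpha+\alpha')}\le1-\frac{(\sqrt\alpha-\sqrt{\alpha'})^2}{8}.$$
Finally, $\sqrt\alpha-\sqrt{\alpha'}=\sin(\arcsin\sqrt p-\arcsin\sqrt q)$, and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. □

By Theorem 1, the first term of (3) is necessary up to logarithms. The next result concerns the second term and the condition $\beta\le d$.

**Theorem 3.** *Consider any estimator that depends only on the data.*

*(a) Let $\beta>1$ and $m\ge1$, and let $n$ be arbitrary. For every admissible $w_0$ there are a regular posterior and an admissible link $w_0\circ\tau^{-1}$ for which $\mathcal R(\widehat y)\ge cm^{-\beta/(2\beta+1)}$. Here $\tau$ is a smooth bijection of $[0,1]$ with $1/2\le\tau'\le3/2$.*

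*(b) Let $\beta>d$ and let $m=n$ be large. There are a regular posterior and an admissible link $w$ for which*
$$\mathcal R(\widehat y)\ge cn^{-\beta/(2\beta+d)}\qquad\text{and}\qquad\rho_{n,n}(w)\le Cn^{-\beta/(2\beta+d)-\gamma},$$
*where $\gamma=\gamma(\beta,d)>0$. Hence no estimator satisfies (3) for all links, even with additional logarithmic factors.*

**Remark 1.** Flat regions must be excluded for Theorem 1 to hold. The monotone function $\theta_w$ is differentiable at some $t_0\in(0,1)$. The usual bumps around the constant posterior $t_0$ then give a lower bound of order $N^{-\beta/(2\beta+d)}$ for the error on the whole cube, with a constant depending on $w$.

## 4 LABELING STRATEGIES

### 4.1 EVALUATING THE RATE

Let $m\le n$. In this section constants may also depend on the fixed parameters of a strategy, but not on the number of tiers $T$. Write $t_W$ for the midpoint of $W$. We use two facts.

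First, suppose that $q>\beta$ and that $I(W)\ge t_W(b/b_*)^q$ for all windows with $b\ge b_*$. Then $(1+x)^{-1}\le x^{-\beta/q}$ and $\sum_Wb\,t_W^{-\beta/q}\le\int_0^1t^{-\beta/q}dt$ give
$$\rho\le Cb_*^\beta.\tag{4}$$

Second, the square of a sum of nonnegative numbers is at least the sum of their squares. Hence
$$H_w(W)\ge\tfrac12b^\beta\sum(\text{jump of }\theta_w)^2,\tag{5}$$
where the sum is over jumps in the upper half of $W$, including $t_W$. An upward jump of $g$ of size $\Delta$ at $t$ gives a jump of $\theta_w$ of size at least $\sqrt t\,\Delta/2$.

**Strategy S1 (slope bounded below).** Suppose that $\theta_w(t)-\theta_w(u)\ge c(t-u)$ for $0\le u<t\le1$. This holds when $w^{-1}$ is Lipschitz, as Anonymous (2026) assume. It also holds for the linear propensity $g(t)=kt$ of Gerych et al. (2022). Then $I(W)\ge cnb^{2\beta+d}$, so (4) gives $\rho\le Cn^{-\beta/(2\beta+d)}$. Conversely, if $\theta_w$ is Lipschitz on $[1/4,3/4]$, then $I(W)\le CNb^{2\beta+d}$ for a fixed fraction of the windows at every small scale. In that case $\rho\ge cN^{-\beta/(2\beta+d)}$, which is the supervised rate (Stone, 1982).

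**Strategy S2 (risk tiers).** Let $g(t)=1/2+\lfloor Tt\rfloor/(4T)$, with $T$ a power of two. By (5), $I(W)\ge c\,t_Wnb^{\beta+d}/T$ for $b\ge2/T$. Thus $\rho\le CT^{-\beta}$ once $n\ge T^{\beta+d+1}$. The same accuracy requires order $T^{2\beta+d}$ true labels.

**Strategy S3 (tiers at all scales).** For $1<\kappa\le(\beta+1)/2$, let
$$g(t)=\tfrac12+c_\kappa\sum_W|W|^\kappa\,\mathbf 1\{t\ge t_W\}.$$
The sum is over the windows of all scales, and $c_\kappa>0$ is such that $g(1)\le3/4$. Put $q=\beta+d-1+2\kappa$. By (4) and (5), $\rho\le Cn^{-\beta/q}$.

For the converse, let $W$ be the left half of a window contained in $[1/4,3/4]$. The jumps in the interior of that larger window sum to at most $Cb^\kappa$. Arguing as for (2), we get $H_w(W)\le C(b^{2\beta+1}+b^{\beta+2\kappa})$, so $I(W)\le Cnb^q$. Such windows form a quarter of all windows when $b\le1/8$. Therefore
$$\rho\asymp n^{-\beta/(\beta+d-1+2\kappa)}.$$

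**Strategy S4 (the extreme case).** In S3, replace $|W|^\kappa$ by $|W|/\log_2^2(2/|W|)$. The jumps remain summable. For $b\ge1/n$, (5) gives $I(W)\ge c\,t_Wnb^{\beta+d+1}/\log^4n$. Hence $\rho\le C(\log^4n/n)^{\beta/(\beta+d+1)}$.

### 4.2 DISCUSSION

**Corollary 1.** *In the setting of Section 2, let $1<\beta\le d$ and $2\le m\le n$. The following hold up to logarithmic factors.*

*(a) If the link is unknown and satisfies $w(t)-w(u)\ge(t-u)/3$ for $t>u$, the minimax risk is $n^{-\beta/(2\beta+d)}+m^{-\beta/(2\beta+1)}$.*

*(b) Under the fixed mechanism S4, the estimator of Steps 1–3 has risk at most $n^{-\beta/(\beta+d+1)}$ whenever $m\ge n^{(2\beta+1)/(\beta+d+1)}$. No admissible link permits a faster minimax rate. With $n+m$ true labels and no PU data, the minimax rate is $n^{-\beta/(2\beta+d)}$.*

*Proof.* The upper bounds follow from Theorems 1 and 2 with S1 and S4. The lower bounds follow from Theorem 1 with Lemma 1 and S1, and from Theorem 3(a) with $w_0(t)=t/2$. □

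For example, take $\beta=4$ and $d=10$. Full supervision gives $n^{-2/9}$. Under S4, a PU sample of size $n$ and only $n^{3/5}$ true labels give $n^{-4/15}$, up to logarithms. This is consistent with the data processing inequality, because the channel from $Y$ to $S$ depends on the unknown posterior.

## 5 CONCLUSIONS

For smooth posteriors away from critical points, the functional (1) determines the value of a PU sample under every nondecreasing link, up to logarithms. A link with slope bounded below retains the supervised rate, and an irregular link can improve it polynomially. The link need not be known when $\beta\le d$, at the price of a univariate calibration term. For $\beta>d$ this is false.

The results assume that FOP holds exactly, and the estimator searches over a Hölder ball. An efficient implementation remains open, as does the best adaptive rate for $\beta>d$.

## REPRODUCIBILITY STATEMENT

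The paper contains no experiments. All proofs are in the main text or the Supplementary Material.

## A SUPPLEMENTARY MATERIAL

### A.1 GEOMETRY OF A PATCH

Choose a scale $\sigma_1\le1/4$ so small that the first partial derivatives of functions in $\Sigma$ vary by at most $\lambda_0$ over sup-distance $2\sigma_1$. Then choose a scale $\sigma\le\lambda_0\sigma_1/(2Ld)$. The scale $b_0\le\sigma$ will be decreased finitely many times below. We assume $N\ge1/b_0$, since otherwise the upper bounds follow from Lemma 1.

The number of patches is a constant. It therefore suffices to bound the error on one patch $U$ that meets $\{\|\nabla y\|_2\ge\lambda\}$. For some direction $\nu$ we then have $\partial_\nu y\ge\lambda_0$ on $U^+$. Write $\mathbf x=(r,z)$, with $r$ increasing along $\nu$, and $U=J_0\times Z_0$.

The interval $J_0$ can be extended by $\sigma_1$ on at least one side without leaving the unit cube. Call the extended interval $J_1$. We treat an upward extension. The downward case is its mirror image: in Lemma 4 one places $W^*$ below $t$, and in Lemma 6 one starts from the smaller of the two levels.

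For $z\in Z_0$, let $T_z=y(J_1\times\{z\})$. The choice of $\sigma$ gives
$$\max T_z\ge\max_Uy+\lambda_0\sigma_1/2.\tag{6}$$
Given $f\in\Sigma$, define $\phi_z$ on $T_z$ by
$$f(r,z)=\phi_z(y(r,z)).$$
Then $|\phi_z'|\le L/\lambda_0$. By the implicit function theorem, $(t,z)\mapsto\phi_z(t)$ has $\beta$-Hölder norm at most $C$ on every convex subset of its domain.

For a window $W=[u,u+b]$, put $\widetilde W=[u-b,u+2b]$ and $u_i=u+i\eta$. A *column* is a dyadic cube $Z\subset Z_0$ of side $b$. It is *available* for $W$ if $\widetilde W\subset T_z$ for all $z\in Z$.

**Lemma 3.** *Let $b\le b_0$ and let $Z$ be available for $W$. There are an upper and a lower stack, with boxes in $J_1\times Z$, such that for $0\le i<M$:*

- *$y\in[u_{i+2},u_{i+5}]\subset\widetilde W$ on the $i$th upper cell;*
- *$y\in[u_{i-3},u_i]\subset\widetilde W$ on the $i$th lower cell;*
- *each of these cells has probability at least $cb^{d-1}\eta$.*

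*Proof.* Since $\partial_ry\ge\lambda_0$, the set $\{\mathbf x\in J_1\times Z:y(\mathbf x)\in\widetilde W\}$ lies in a grid box $B\subset J_1\times Z$ of diameter at most $Cb$. Take $C_0$ so large that a Taylor polynomial approximates $y$ on $B$ within $\eta/8$. For suitable $c_1$ and $C_1$, rounding the coefficients gives permitted polynomials within $1/4$ of $(y-u)/\eta-3$ and of $(y-u)/\eta+2$ on $B$. These define the upper and the lower stack.

The stated ranges of $y$ follow, and they lie in $\widetilde W$ once $5\eta\le b$. This holds for small $b_0$ because $\beta>1$. Each cell contains all points of $B$ at which $y$ lies in a certain subinterval of $\widetilde W$ of length $\eta/2$. Its volume is therefore at least $b^{d-1}\eta/(2L)$. □

Put $\Gamma=8C_0L/\lambda_0$. For a power of two $K$, let $Z^*(z)\subset Z_0$ be a dyadic cube of side $Kb$ containing $z$.

**Lemma 4.** *There are $K$ and $C_3$, independent of $b_0$, such that the following holds for $b\le b_0$. Let $t\in T_z\cap T_{z'}\cap y(U)$, and let $\Psi(t,z,z')$ denote either $\phi_z(t)-\phi_{z'}(t)$ or $\phi_z(t)-t$. There is a union $W^*$ of $K$ consecutive windows, all within distance $(Ld+3)Kb$ of $t$, with two properties.*

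*(i) All columns in $Z^*(z)$ and $Z^*(z')$ are available for all windows $W\subset W^*$.*

*(ii) Suppose that every set $\widetilde W\times Z\times Z'$, with $W\subset W^*$, $Z\subset Z^*(z)$ and $Z'\subset Z^*(z')$, contains a point where $|\Psi|<\Gamma b^\beta$. Then $|\Psi(t,z,z')|\le C_3b^\beta$.*

*Proof.* Choose $W^*\subset[t+(Ld+1)Kb,\ t+(Ld+3)Kb]$. By (6) and the Lipschitz property of $y$, the convex set
$$\{(t'',z''):z''\in Z_0,\ \ t+L\|z''-z\|_1\le t''\le\max_Uy+\lambda_0\sigma_1/2\}$$
lies in the domain of $\phi$. It contains $(t,z)$ and, for small $b_0$, every $\widetilde W\times Z^*(z)$ with $W\subset W^*$. The same holds for $z'$. This proves (i).

Let $P$ be the Taylor polynomial of $\Psi$ at $(t,z,z')$. By the convexity just noted, $|P-\Psi|\le C(Kb)^\beta$ on all the sets in (ii). Let $Q=W^*\times Z^*(z)\times Z^*(z')$, a cube of side $Kb$. Every point of $Q$ is within sup-distance $2b$ of a point where $|P|\le\Gamma b^\beta+C(Kb)^\beta$.

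By scaling and equivalence of norms on polynomials, $P$ changes by at most $(C'/K)\max_Q|P|$ over this distance, where $C'$ depends only on $\beta$ and $d$. Take $K\ge2C'$. Then $\max_Q|P|\le Cb^\beta$. The point $(t,z,z')$ lies in a fixed dilate of $Q$, so equivalence of norms also gives $|P(t,z,z')|\le C_3b^\beta$. □

### A.2 A HIGH-PROBABILITY EVENT

Write $\mathbb E_X$ for expectation given the features. Consider a family of at most $e^\Lambda$ capitals, with $\Lambda\ge2\log N$. By Markov's inequality, with probability at least $1-2e^{-\Lambda}$ all of them satisfy
$$G<e^{2\Lambda}\,\mathbb E_XG\qquad\text{and}\qquad G^{-1}<e^{2\Lambda}\,\mathbb E_XG^{-1}.\tag{7}$$
In particular,
$$G<e^{2\Lambda}\quad\Longrightarrow\quad\mathbb E_XG^{-1}>e^{-4\Lambda}.\tag{8}$$

Let $n_0$ and $\ell\in\{w,\mathrm{id}\}$ denote the size and the link of either sample. Let $\Omega$ be the event on which, for both samples:

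- (7) holds at all scales;
- every cell whose expected count is at least $C\log N$ contains at least half of its expected count.

By Chernoff's bound and a union bound, $\Pr(\Omega^c)\le C/N$. By Lemma 1, $\Omega^c$ contributes at most $C\rho$ to the risk.

We call $W$ *informative* for a sample if $n_0b^{d-1}H_\ell(W)\ge C_4\log N$. By (2), $H_\ell(W)\le C\eta$. So for large $C_4$, on $\Omega$, the cells of Lemma 3 for an informative window contain at least $cn_0b^{d-1}\eta$ observations each. Moreover, monotonicity and $b^\beta/2\le\eta$ give
$$\sum_{i<M}\big(\theta_\ell(u_{i+2})-\theta_\ell(u_i)\big)^2\ge H_\ell(W)/\eta.\tag{9}$$
We write $a_i^*=a(\ell(u_{i+2}),\ell(u_i))$ for the stakes of Lemma 2.

### A.3 PROOF OF THE UPPER BOUND IN THEOREM 1

When the link is known, each observation can be compared with a simulated label $S'$. For each sample, each window with $\widetilde W\subset[0,1]$, and each stack at the same scale, we run two tests.

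- The first draws an independent $S'$ with mean $\ell(u_i)$ for every observation in the $i$th cell, and sets $G=\prod(1+a_i^*(S-S'))$. It refutes $f$ if $G\ge e^{2\Lambda}$ and $f\le u_i$ on the $i$th cell for all $i$.
- The second uses mean $\ell(u_{i+2})$ and $G=\prod(1+a_i^*(S'-S))$. It refutes $f$ if $G\ge e^{2\Lambda}$ and $f\ge u_{i+2}$ on the $i$th cell for all $i$.

There are at most $N^C$ tests, so here we take $\Lambda=C\log N$ for every $\beta>1$. The estimator is an unrefuted $f\in\Sigma$, or zero if there is none. If $y$ satisfies the inequalities of a test, then $\mathbb E_XG\le1$. By (7), $y$ is therefore unrefuted on $\Omega$. We work on $\Omega$ from now on.

Let $Z$ be available for $W$, and suppose that $|\phi_z(t)-t|\ge\Gamma b^\beta$ on $\widetilde W\times Z$. By continuity the difference has constant sign. Since $\Gamma b^\beta\ge5\eta$, the function $f$ satisfies the inequalities of the first test on the upper stack, or those of the second test on the lower stack. The corresponding capital is then below $e^{2\Lambda}$.

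If $W$ is informative for the sample, Lemma 2 and (9) give $\mathbb E_XG^{-1}\le\exp\{-cn_0b^{d-1}H_\ell(W)\}$. By (8), $n_0b^{d-1}H_\ell(W)\le C\log N$. This bound also holds if $W$ is not informative. Adding the bounds for the two samples gives $I(W)\le C\log N$.

Call $\mathbf x\in U$ *exposed* at scale $b$ if a window with $I(W)\le C\log N$ lies within $(Ld+3)Kb$ of $y(\mathbf x)$. By the preceding argument and Lemma 4, an unexposed point satisfies $|f(\mathbf x)-y(\mathbf x)|\le C_3b^\beta$. Considering the largest scale at which $\mathbf x$ is exposed, if there is one, we obtain
$$|f(\mathbf x)-y(\mathbf x)|\le C/N+C\sum_bb^\beta\,\mathbf 1\{\mathbf x\text{ is exposed at scale }b\}.$$
Since $\partial_ry\ge\lambda_0$, each window exposes a volume of at most $Cb$. Each of the $O(\log N)$ scales therefore contributes at most $C\rho\log N$ to the integral. □

### A.4 PROOF OF THEOREM 2

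We now use the comparisons of Step 1 and work on the corresponding event $\Omega$. If $y$ satisfies the ordering of a comparison, then $\mathbb E_XG\le1$, because the link is nondecreasing and the matched pairs are disjoint. So $y$ is unrefuted. Consequently $f=\widehat f_{U,\nu}$ is unrefuted as well. For this $f$ we also have $\phi_z'\ge\lambda_0/L$.

A pair $(Z,Z')$ of columns available for $W$ is *inverted* if
$$\phi_{z'}(t)-\phi_z(t)\ge\Gamma b^\beta\qquad\text{on }\widetilde W\times Z\times Z'.$$
For each $W$, fix a maximal family of inverted pairs in which no column occurs twice. Let $k_W$ be its size.

**Lemma 5.** *At every scale $b\in[1/N,b_0]$ we have $k_W\le Cb^{1-d}\log N/(1+I(W))$.*

*Proof.* Clearly $k_W\le b^{1-d}$. It therefore suffices to show, for each sample, that
$$k_W\,n_0b^{d-1}H_\ell(W)\le Cb^{1-d}\log N.\tag{10}$$
This is immediate if $W$ is not informative, so suppose that it is.

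Form a comparison by pairing the upper stack of $Z$ with the lower stack of $Z'$, for every $(Z,Z')$ in the family. As stakes use the $a_i^*$, rounded down to multiples of $1/N$.

Let $\mathbf x=(r,z)$ and $\mathbf x'=(r',z')$ lie in corresponding cells, with posterior values $t$ and $t'$. Then $|t-t'|\le8\eta$, so
$$f(\mathbf x')=\phi_{z'}(t')\ge\phi_z(t')+\Gamma b^\beta\ge\phi_z(t)-8\eta L/\lambda_0+\Gamma b^\beta=f(\mathbf x).$$
Since $f$ is unrefuted, $G<e^{2\Lambda}$.

On the other hand, labels have mean at least $\ell(u_{i+2})$ in the $i$th upper cell and at most $\ell(u_i)$ in the $i$th lower cell. Rounding the stakes changes the logarithm of each of at most $N/2$ factors by at most $2/N$. Lemma 2, the cell counts and (9) give
$$\mathbb E_XG^{-1}\le\exp\{1-c\,k_Wn_0b^{d-1}H_\ell(W)\}.$$
Now (8) yields (10). □

**Lemma 6.** *There is a function $\varepsilon\ge0$ with $\int_U\varepsilon\le C\rho\log^2N$ such that, for all $\mathbf x,\mathbf x'\in U$,*
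$$f(\mathbf x)=f(\mathbf x')\quad\Longrightarrow\quad|y(\mathbf x)-y(\mathbf x')|\le\varepsilon(\mathbf x)+\varepsilon(\mathbf x').$$

*Proof.* Put $C_5=C_3L/\lambda_0$ and take $b_0$ so small that $2C_5b_0^\beta\le1$. Then put $K'=(Ld+3)K+1/b_0$. Call $\mathbf x=(r,z)\in U$ *marked* at scale $b$ if $Z^*(z)$ contains a column from the family of some window within distance $K'b$ of $y(\mathbf x)$.

Each column of each family marks a volume of at most $Cb^d$. By Lemma 5, the marked volume at scale $b$ is at most
$$Cb^d\sum_{|W|=b}k_W\le Cb^{-\beta}\rho\log N.$$
Define
$$\varepsilon(\mathbf x)=C/N+C\sum_bb^\beta\,\mathbf 1\{\mathbf x\text{ is marked at scale }b\}.$$
The bound on its integral follows, using Lemma 1 for the first term.

Now let $f(\mathbf x)=f(\mathbf x')$, where $\mathbf x=(r,z)$, $\mathbf x'=(r',z')$ and $t=y(\mathbf x')=y(\mathbf x)+D$ with $D\ge0$. By (6), $t\in T_z\cap T_{z'}$. Moreover,
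$$\phi_z(t)-\phi_{z'}(t)=\phi_z(t)-\phi_z(t-D)\ge D\lambda_0/L.$$

Suppose that $D\le b/b_0$ and that neither point is marked at scale $b$. The windows of Lemma 4 are then within $K'b$ of both posterior values. Hence no column of $Z^*(z)$ or $Z^*(z')$ belongs to their families. By maximality, no pair of these columns is inverted, in either order. By continuity, the hypothesis of Lemma 4(ii) holds. We conclude that
$$D\le C_5b^\beta\le(b/2)/b_0 .$$

The condition $D\le b/b_0$ holds at $b=b_0$. We can therefore descend through the scales until one of the points is marked or the scales run out. In both cases $D\le\varepsilon(\mathbf x)+\varepsilon(\mathbf x')$. □

**Lemma 7.** *Some $h\in\mathcal H_U$ satisfies $\int_U|h-y|\,dP_X\le C(\rho\log^2N+m_*^{-\beta}+m_*/m)$.*

*Proof.* The interval $F_z=f(J_0\times\{z\})\subset[-L,L]$ has length at least $\lambda_0\sigma$. On it, $\psi_z=\phi_z^{-1}$ has $\beta$-Hölder norm at most $C$. Draw $z_1,\dots,z_m$ independently and uniformly from $Z_0$. Put $\psi(v)=\psi_{z_i}(v)$ for the first $i$ with $v\in F_{z_i}$, and $\psi(v)=0$ if there is no such $i$.

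We first bound the error. Let $Z_v=\{z:v\in F_z\}$, and for $z\in Z_v$ let $\mathbf x(v,z)$ be the point of $J_0\times\{z\}$ with score $v$. Given that $v$ is covered, the selected $z_i$ is uniform on $Z_v$. Also, $|Z_v|\Pr(v\text{ is not covered})\le1/m$. By Lemma 6,
$$\mathbb E\int_{Z_v}|\psi_z(v)-\psi(v)|\,dz\le2\int_{Z_v}\varepsilon(\mathbf x(v,z))\,dz+1/m.$$
We integrate over $v$ and use $\lambda_0\le\partial_rf\le L$. This gives $\mathbb E\int_U|y-\psi(f)|\le C(\rho\log^2N+1/m)$.

Next we count the pieces of $\psi$. Split $[-L,L]$ into a constant number of intervals shorter than $\lambda_0\sigma$. Each $F_z$ meets such an interval in an initial segment, a final segment, or not at all. The index $i$ is used there only if its segment is strictly longer than all earlier segments of the same kind. This has probability at most $2/i$, and the index is then used on a single subinterval. The expected number of pieces is thus at most $C\log m\le Cm_*$.

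By Markov's inequality, some realization satisfies both bounds up to a factor of 3. Refine its pieces by a grid of mesh $1/m_*$ and replace $\psi$ by a Taylor polynomial on each piece. This costs $Cm_*^{-\beta}$. After clipping to $[0,1]$, rounding the knots and coefficients costs $Cm_*/m$, because $\partial_rf\ge\lambda_0$. Finally, the density of $P_X$ is at most $A$. □

It remains to analyze Step 3, whose observations are independent of $\mathcal H_U$. Let $\Delta$ be the largest deviation of an average of $(Y-h(X))\,\mathrm{sign}(h_1-h_2)(X)$ from its mean, over $h,h_1,h_2\in\mathcal H_U$. Since $\log|\mathcal H_U|\le Cm_*\log m$, Hoeffding's inequality gives $\mathbb E\Delta\le C\sqrt{m_*\log m/m}$.

Let $\mathrm{Crit}$ be the criterion of Step 3 divided by the number of summands, and let $h$ be the function from Lemma 7. Using the test function $\mathrm{sign}(\widehat y-h)$ and the minimality of $\widehat y$, we get
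$$\int_U|\widehat y-h|\,dP_X\le\mathrm{Crit}(\widehat y)+\mathrm{Crit}(h)+2\Delta\le2\int_U|h-y|\,dP_X+4\Delta .$$
The triangle inequality, Lemma 7 and the choice of $m_*$ give (3). □

### A.5 PROOFS OF THE LOWER BOUNDS

The features are uniform throughout. We use two standard tools (Tsybakov, 2009, Chapter 2).

*Assouad's lemma.* Let $y_\omega=y_0+\sum_j\omega_j\xi_j$, with $\omega_j\in\{0,1\}$ and disjointly supported $\xi_j$. Suppose that changing one $\omega_j$ changes the law of the data by at most 1 in squared Hellinger distance. Then the maximal expected $L_1$ error is at least $c\sum_j\|\xi_j\|_1$.

*Fano's inequality.* Suppose that $J\ge4$ functions are pairwise $\delta$-separated in $L_1$, and that their data laws have Kullback–Leibler divergence at most $(\log J)/4$ from one fixed law. Then the maximal expected $L_1$ error is at least $\delta/8$.

Squared Hellinger distance is subadditive over independent observations. Between Bernoulli laws with means $p$ and $q$ it is at most $(\arcsin\sqrt p-\arcsin\sqrt q)^2$. Fix a nonzero smooth function $0\le\chi\le1$ supported in $(1/2,1)\times(0,1)^{d-1}$, whose derivatives up to order $\lceil\beta\rceil$ are sufficiently small.

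**Lower bound in Theorem 1.** Fix a scale $b$, and put $\delta=b^\beta/2$ and $j_W=\lceil1+I(W)\rceil$. Let $y_0(\mathbf x)=x_1$. In each grid cube $W\times Z$ of side $b$, place a rescaled copy of $\chi$ multiplied by $\delta/j_W$. Every $y_\omega$ lies in $\Sigma$, takes values in $[0,1]$, and has $\partial_1y_\omega\ge1/2$.

Let $\ell\in\{w,\mathrm{id}\}$. Split an increment of $\theta_\ell$ over a step $\delta$ into $j_W$ increments over steps $\delta/j_W$. These are nonnegative, so the square of their sum is at least the sum of their squares. Every translate $W+i\delta/j_W$, $0\le i<j_W$, contains the upper half $W^{\mathrm{up}}$ of $W$. Hence
$$\int_{W^{\mathrm{up}}}\big(\theta_\ell(u+\delta/j_W)-\theta_\ell(u)\big)^2du\le H_\ell(W)/j_W .$$
One bump therefore changes the data law by at most $I(W)/j_W\le1$ in squared Hellinger distance. Assouad's lemma gives the lower bound $c\sum_Wb\,\delta/j_W$. Taking the supremum over $b$ completes the proof. □

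**Proof of Theorem 3(a).** Let $\tau_\omega$ be the identity plus nonnegative smooth bumps of width $b\asymp m^{-1/(2\beta+1)}$ and height $cb^\beta$, placed side by side in $[1/4,3/4]$. Take the posterior $\tau_\omega(x_1)$ and the link $w_0\circ\tau_\omega^{-1}$. The link is admissible because $\tau_\omega^{-1}(t)\le t$.

For every $\omega$ we have $s(\mathbf x)=w_0(x_1)$, so the law of $\mathcal D_{PU}$ does not depend on $\omega$. One bump changes the law of $\mathcal D_{cal}$ by at most $Cc^2mb^{2\beta+1}\le1$ in squared Hellinger distance, for small $c$. Assouad's lemma gives a lower bound of order $b^\beta$. □

**Proof of Theorem 3(b).** Put $\epsilon=n^{-\beta/(2\beta+d)}$. Choose $\mu\asymp\epsilon n^\alpha$ with $1/\mu$ an integer, where $\alpha>0$ is small. Since $\beta>d$, we can require $5\alpha\le(\beta-d)/(2\beta+d)$, which gives
$$n^2\mu^5\le Cn\epsilon^2.\tag{11}$$

We construct a random staircase link. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. Put $w_\xi(t)=t/2$ for $t<\mu$ and for $t=1$. For $j\ge1$, put
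$$w_\xi(t)=\tfrac\mu2\big(j+\mathbf 1\{t\ge(j+\xi_j)\mu\}\big),\qquad j\mu\le t<(j+1)\mu.$$
Every $w_\xi$ is admissible, and $\mathbb Ew_\xi(t)=t/2=:\bar w(t)$.

For $b\ge8\mu$, the upper half of a window contains at least $b/(4\mu)$ jumps of $\theta_{w_\xi}$, each of size at least $\mu/2$. By (5), $I(W)\ge cn\mu b^{\beta+d}$. By (4), for small $\alpha$ and every $\xi$,
$$\rho_{n,n}(w_\xi)\le C\mu^\beta+C(n\mu)^{-\beta/(\beta+d)}\le C\epsilon n^{-\gamma}.$$

We now bound the risk from below. Take a scale $b$ between $c_*n^{-1/(2\beta+d)}/2$ and $c_*n^{-1/(2\beta+d)}$, with $c_*\le1$. To $y_0=1/4+x_1/2$ add rescaled copies of $b^\beta\chi$ in the grid cubes of side $b$. The Varshamov–Gilbert lemma gives $\exp(cb^{-d})$ posteriors $y_\omega$ that are $cb^\beta$-separated in $L_1$. They take values in $[1/4,3/4]$ and satisfy $\partial_1y_\omega\ge1/4$.

Let $P_\omega$ be the data law under $(y_\omega,\bar w)$. Let $Q_\omega$ be the data law under $(y_\omega,w_\xi)$, averaged over $\xi$. Each single observation has the same law under both, and $\log(dP_\omega/dP_0)$ is a sum over observations. Therefore
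$$\mathrm{KL}(Q_\omega\|P_0)=\mathrm{KL}(Q_\omega\|P_\omega)+\mathrm{KL}(P_\omega\|P_0)\le\log\int\frac{dQ_\omega^2}{dP_\omega}+Cn\epsilon^2 .$$

For an independent copy $\xi'$ of $\xi$, the integral equals $\mathbb E(1+\sum_j\zeta_j)^n$, where
$$\zeta_j=\int_{\{j\mu\le y_\omega<(j+1)\mu\}}\frac{(w_\xi-\bar w)(w_{\xi'}-\bar w)}{\bar w(1-\bar w)}\big(y_\omega(\mathbf x)\big)\,d\mathbf x .$$
The $\zeta_j$ are independent, centered and bounded by $C\mu^3$, and there are at most $1/\mu$ of them. By Hoeffding's lemma,
$$\mathbb E\Big(1+\sum_j\zeta_j\Big)^n\le\prod_j\mathbb Ee^{n\zeta_j}\le\exp(Cn^2\mu^5).$$

Together with (11), this gives $\mathrm{KL}(Q_\omega\|P_0)\le Cn\epsilon^2\le Cc_*^db^{-d}$. For small $c_*$, Fano's inequality shows that the risk under some $Q_\omega$ is at least $c\epsilon$. Since $Q_\omega$ is an average over $\xi$, the same holds for some pair $(y_\omega,w_\xi)$.

Finally, $d\ge2$ implies that $n^{-\beta/(2\beta+1)}$ is also polynomially smaller than $\epsilon$. Hence (3) fails by a polynomial factor. □
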